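\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\re}{\mathfrak{R}}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\Th}{\boldsymbol{\Theta}}
\newcommand{\La}{\boldsymbol{\Lambda}}
\newcommand{\mom}{\mathbb{E}_{0}\left[\mathcal{L}(\mathbf{Y})^{2}\right]}

\begin{document}

\title{On the non-detectability of low rank matrices:\\ a proof by convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An $n\times n$ matrix $\m X_0$ of fixed rank $r$, with unknown singular
vectors, is observed in additive noise with independent
$\mathcal N_c(0,\frac1n)$ entries. Chevreuil and Loubaton showed that if its
largest singular value $\lambda_1$ is less than $1$, the second-order moment of
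the likelihood ratio is asymptotically at most $(1-\lambda_1^4)^{-r^2}$, so
that no test detects $\m X_0$ consistently. We give a short and elementary
proof: one application of Jensen's inequality bounds this moment by a product
of $r^2$ scalar Gaussian integrals. The bound holds at finite $n$ and is
asymptotically exact.
\end{abstract}

\section{Introduction}

Deciding whether a large $n\times n$ matrix $\m Y$ is pure Gaussian noise
$\m Z$, or the sum of $\m Z$ and a low rank \textit{spike} $\m X_0$, is a basic
question of multivariate signal processing. When the noise entries have
variance $\frac1n$, the largest singular value of $\m Y$ separates the two
hypotheses as soon as the largest singular value $\lambda_1$ of $\m X_0$
exceeds $1$ \cite{BGN}.

In the zone $\lambda_1<1$, Montanari \emph{et al.} \cite{MRZ} ruled out
consistent detection of a rank $1$ spike by bounding the second-order moment of
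the likelihood ratio (see also \cite{Banks} for this method). Short arguments
are available in rank $1$. For symmetric matrices, Perry \emph{et al.}
\cite{PWBM} compare the spherical prior with a conditioned Gaussian prior, and
for real rectangular matrices the moment is an explicit series \cite{AE}. In
related models with several spikes, the asymptotic normality of the
log-likelihood ratio is established in \cite{OMH,BM}.

The theorem considered here, for general rank $r$, is due to Chevreuil and
Loubaton \cite{CL}, and theirs is the only proof of it that we know. They cut
the moment into two terms. The first is handled by a large deviation principle
for blocks of Haar matrices, the contraction principle and Varadhan's lemma; its
rate function is found by solving a matrix optimization problem through
water-filling and majorization. The second is reduced to a Gaussian integral by
a concentration inequality and perturbation estimates.

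In this paper, we observe that the whole moment is bounded by such a Gaussian
integral, because it is a value of a convex and unitarily invariant function.
None of the tools just listed is then needed. The idea of comparing Haar and
Gaussian matrices through a matrix factorization and Jensen's inequality is not
ours. It goes back to Marcus and Pisier \cite{MP}, and the closest form is due
to Tropp \cite[Theorem 5 and Lemma 8]{Tropp}, who treats real $n\times k$ frames
with a constant $1+\frac{k}{2n}$. Our contribution is to apply it to both sides
of the spike at once and to note that this settles the detection problem. We
prove what we need, so that no result of these papers is used.

\section{Model, notation, assumption}

We write $\langle\m A,\m B\rangle=\Tr(\m A\m B^*)$ and
$\|\m A\|_F^2=\langle\m A,\m A\rangle$, and $\re$ is the real part. The spike
has the SVD
\[
\m X_0=\m U\La\m V^*,\qquad \La=\mathrm{diag}(\lambda_1,\dots,\lambda_r),\qquad
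\lambda_1\ge\dots\ge\lambda_r>0,
\]
where the $n\times r$ matrices $\m U,\m V$ have orthonormal columns. As in
\cite{CL}, $r$ and $\La$ stay fixed when $n\to\infty$. The entries of $\m Z$
are i.i.d. $\mathcal N_c(0,\frac1n)$.

The singular vectors are unknown to the observer. Following \cite{CL}, this is
expressed by replacing $\m X_0$ with $\m X=\Th_1\m X_0\Th_2$, where
$\Th_1,\Th_2$ are Haar unitary matrices, independent of each other and of
$\m Z$. The hypotheses are
\[
\mathcal H_0:\ \m Y=\m Z,\qquad\qquad \mathcal H_1:\ \m Y=\m X+\m Z,
\]
with expectations $\E_0,\E_1$ and likelihood ratio $\mathcal L(\m Y)$. A test
$\varphi_n(\m Y)\in[0,1]$ is \emph{consistent} if $\E_0[\varphi_n]\to0$ and
$\E_1[\varphi_n]\to1$. The average power of a test is at least its worst-case
power. Hence, if there is no consistent test in this model, no test is
consistent against all deterministic sequences of spikes with singular values
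$\La$.

We use two elementary integrals: if $g\sim\mathcal N_c(0,1)$, $w\in\mathbb C$
and $x<1$, then
\begin{equation}
\E\left[e^{2\re(g\bar w)}\right]=e^{|w|^2},\qquad\qquad
\E\left[e^{x|g|^2}\right]=\frac1{1-x}.\label{eq:gauss}
\end{equation}

\section{The second-order moment as a convex function}

For any $n\times n$ matrix $\m A$, let
\[
\Phi(\m A)=\E\left[\exp\left(2n\,\re\langle\Th_1\m A\Th_2,\m X_0\rangle\right)\right].
\]
The likelihood ratio is
$\mathcal L(\m Y)=\E_{\m X}[\exp(2n\re\langle\m Y,\m X\rangle-n\|\m X\|_F^2)]$.
We write its square with an independent copy $\m X'=\Th_1'\m X_0\Th_2'$ of
$\m X$. By \eqref{eq:gauss}, the mean of
$\exp(2n\re\langle\m Z,\m X+\m X'\rangle)$ over $\m Z$ is
$\exp(n\|\m X+\m X'\|_F^2)$, whence
\begin{equation}
\mom=\E\left[\exp\left(2n\,\re\langle\m X,\m X'\rangle\right)\right]
=\Phi(\m X_0).\label{eq:moment}
\end{equation}
The last equality holds because $(\Th_1')^*\m X(\Th_2')^*$ is distributed as
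$\m X$. This standard formula is also the starting point of \cite{CL}. The
function $\Phi$ has three immediate properties.
\begin{itemize}
\item[(a)] $\Phi$ is convex, being an average of exponentials of real linear forms.
\item[(b)] $\Phi(\m A)$ depends only on the singular values of $\m A$, by
invariance of the Haar measure.
\item[(c)] If the law of a random matrix $\m W$ is invariant under left and
right multiplication by unitary matrices, then
$\E[\Phi(\m W)]=\E[\exp(2n\re\langle\m W,\m X_0\rangle)]$, by Tonelli's theorem.
\end{itemize}

\section{Result}

The following statement contains Theorem 1 of \cite{CL}.

\begin{thm}\label{thm:main}
If $\lambda_1<1$, then
\begin{equation}
\limsup_{n\to\infty}\,\mom\le\prod_{i,j=1}^r\frac1{1-\lambda_i^2\lambda_j^2}
\le\left(\frac1{1-\lambda_1^4}\right)^{r^2},\label{eq:main}
\end{equation}
and no consistent test exists.
\end{thm}

It follows from an inequality that is valid in every dimension.

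\begin{prop}\label{prop:bound}
Let $\m A$ have rank $k$ and non-zero singular values $\mu_1,\dots,\mu_k$, and
set $\tau_{ij}=(1+\frac kn)\lambda_i\mu_j$. If all the $\tau_{ij}$ are less than
$1$, then
\[
\Phi(\m A)\le\prod_{i=1}^r\prod_{j=1}^k\frac1{1-\tau_{ij}^2}.
\]
\end{prop}

Indeed, take $\m A=\m X_0$. Then $\tau_{ij}\to\lambda_i\lambda_j<1$, and
\eqref{eq:moment} gives \eqref{eq:main}. Moreover, by the Cauchy-Schwarz
inequality, any test satisfies
\[
\left(\E_1[\varphi_n]\right)^2=\left(\E_0[\mathcal L(\m Y)\varphi_n]\right)^2
\le\mom\,\E_0[\varphi_n],
\]
so that $\E_0[\varphi_n]\to0$ forces $\E_1[\varphi_n]\to0$. It remains to prove
Proposition \ref{prop:bound}.

\section{The bound on $\Phi$: comparison with Gaussian matrices}\label{sec:proof}

As $\Phi(\m 0)=1$, we may assume $k\ge1$. Let $\m A=\m P\m D\m Q^*$ be the SVD
of $\m A$, with $\m D=\mathrm{diag}(\mu_1,\dots,\mu_k)$. Let $\m G,\m H$ be
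independent $n\times k$ matrices with i.i.d. $\mathcal N_c(0,\frac1n)$ entries.
Their polar decompositions are
\[
\m G=\m G_0\m S,\qquad \m H=\m H_0\m T,\qquad
\m S=(\m G^*\m G)^{1/2},\qquad \m T=(\m H^*\m H)^{1/2},
\]
where $\m G_0,\m H_0$ have orthonormal columns.

\begin{lem}\label{lem:mean}
$\E[\m S]=\E[\m T]=a\,\m I_k$, where $a>0$ and $a^{-2}\le1+\frac kn$.
\end{lem}

\begin{proof}
For any $k\times k$ unitary $\boldsymbol\Omega$, the matrix
$\m G\boldsymbol\Omega$ is distributed as $\m G$, so
$\boldsymbol\Omega^*\E[\m S]\boldsymbol\Omega=\E[\m S]$. Hence
$\E[\m S]=a\m I_k$ with $a\ge0$. The entries of $\m S^2=\m G^*\m G$ have mean
$\delta_{ij}$ and variance $\frac1n$. An eigenvalue $s$ of $\m S$ chosen
uniformly at random therefore satisfies $\E[s]=a$, $\E[s^2]=1$ and
$\E[s^4]=\frac1k\E\|\m S^2\|_F^2=1+\frac kn$. H\"older's inequality
$(\E[s^2])^3\le(\E[s])^2\,\E[s^4]$ is the claim.
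\end{proof}

\subsection{Jensen's inequality}

Since $\m S$ and $\m T$ are independent, the matrix $\m P(\m S\m D\m T)\m Q^*$
has mean $a^2\m A$. It has the same singular values as
$\m G_0(\m S\m D\m T)\m H_0^*=\m G\m D\m H^*$, whose law is unitarily invariant
on both sides. Using (a), (b) and (c) in turn, we obtain
\begin{equation}
\Phi(\m A)\le\E\left[\Phi\left(a^{-2}\m P\m S\m D\m T\m Q^*\right)\right]
=\E\left[\Phi\left(a^{-2}\m G\m D\m H^*\right)\right]
=\E\left[\exp\left(2na^{-2}\,\re\langle\m G\m D\m H^*,\m X_0\rangle\right)\right].
\label{eq:jensen}
\end{equation}

\subsection{Computation of the Gaussian integral}

The entries $g_{ij},h_{ij}$ of the $r\times k$ matrices
$\m g=\sqrt n\,\m U^*\m G$ and $\m h=\sqrt n\,\m V^*\m H$ are i.i.d.
$\mathcal N_c(0,1)$, and
\[
n\langle\m G\m D\m H^*,\m X_0\rangle=\Tr(\La\m g\m D\m h^*)
=\sum_{i,j}\lambda_i\mu_j\,g_{ij}\bar h_{ij}.
\]
The terms of this sum are independent. For $0\le t<1$, \eqref{eq:gauss} gives
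\begin{equation}
\E\left[e^{2t\,\re(g_{ij}\bar h_{ij})}\right]=\E\left[e^{t^2|h_{ij}|^2}\right]
=\frac1{1-t^2}.\label{eq:scalar}
\end{equation}
The right-hand side of \eqref{eq:jensen} is thus the product of the factors
\eqref{eq:scalar} at $t=a^{-2}\lambda_i\mu_j$, and $t\le\tau_{ij}$ by Lemma
\ref{lem:mean}. This proves Proposition \ref{prop:bound}, and with it Theorem
\ref{thm:main}.\hfill$\square$

\appendix

We record two further consequences of the argument. Neither is needed for
Theorem \ref{thm:main}. The first is that the product in \eqref{eq:main} cannot
be improved.

\begin{prop}
$\mom$ converges to $\prod_{i,j=1}^r(1-\lambda_i^2\lambda_j^2)^{-1}$ if
$\lambda_1<1$, and to $+\infty$ otherwise.
\end{prop}

\begin{proof}
Take $k=r$ in Section \ref{sec:proof}. The matrix
$\m W=\m G\m S^{-1}\La\m T^{-1}\m H^*$ has the singular values of $\m X_0$, and
its law is unitarily invariant on both sides. By (b) and (c),
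\[
\Phi(\m X_0)=\E[\Phi(\m W)]
=\E\left[\exp\left(2\re\,\Tr(\La\m g\m S^{-1}\La\m T^{-1}\m h^*)\right)\right].
\]
By the law of large numbers, $\m S,\m T\to\m I_r$ in probability, while the law
of $(\m g,\m h)$ does not depend on $n$. The trace therefore converges in
distribution to $\sum_{i,j}\lambda_i\lambda_jg_{ij}\bar h_{ij}$, and Fatou's
lemma yields
$\liminf\Phi(\m X_0)\ge\prod_{i,j}\E[\exp(\lambda_i^2\lambda_j^2|h_{ij}|^2)]$.
This product is infinite if $\lambda_1\ge1$, and is the one in \eqref{eq:main}
if $\lambda_1<1$.
\end{proof}

The second is that the assumption on the rank can be dropped.

\begin{prop}
Let $r\le n$ and $\La$ depend arbitrarily on $n$, subject to $\lambda_1\le\rho$
for a constant $0<\rho<1$. A consistent test exists if and only if
$\|\m X_0\|_F\to\infty$.
\end{prop}

\begin{proof}
The statistic $\|\m Y\|_F^2$ has mean $n$ and variance $1$ under $\mathcal H_0$.
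Under $\mathcal H_1$, its mean is $n+\|\m X_0\|_F^2$ and its variance is
$1+\frac2n\|\m X_0\|_F^2$. If $\|\m X_0\|_F\to\infty$, comparing it with
$n+\frac12\|\m X_0\|_F^2$ is a consistent test by Chebyshev's inequality.

Otherwise $\|\m X_0\|_F\le C$ along a subsequence, and it suffices to bound
$\Phi(\m X_0)$ there. Write $\m X_0=\rho\m A_1+(1-\rho)\m A_2$, where
$\rho\m A_1$ gathers the terms of the SVD for which $\lambda_j>\frac{1-\rho}2$.
By (a), $\Phi(\m X_0)\le\max(\Phi(\m A_1),\Phi(\m A_2))$, and we apply
Proposition \ref{prop:bound} to both matrices. The rank of $\m A_1$ is at most
$4C^2/(1-\rho)^2$ and its singular values are at most $1$, so that
$\tau_{ij}\le\rho+O(\frac1n)$. The rank of $\m A_2$ is at most $n$ and its
singular values are at most $\frac12$, so that $\tau_{ij}\le\rho$. In both
cases, all the $\tau_{ij}^2$ are at most $\rho$ for large $n$, and
$\sum_{i,j}\tau_{ij}^2\le K$ with $K=4C^4/\min(\rho,1-\rho)^2$. As
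$(1-x)^{-1}\le e^{x/(1-\rho)}$ on $[0,\rho]$, we conclude that
$\Phi(\m X_0)\le e^{K/(1-\rho)}$ for large $n$ in the subsequence.
\end{proof}

\end{document}
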